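# The Levina–Bickel Dimension Estimator Is Asymptotically Normal at Rate $\sqrt{nk}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit law of the Levina–Bickel estimator of manifold dimension when the number $k$ of neighbors grows with the sample size $n$. Its fluctuations have order $(nk)^{-1/2}$, smaller by a factor $k$ than the order stated by Bickel and Yan (2008), and the limiting variance is an explicit function of the dimension. On a compact manifold we prove normality for every $k\to\infty$ with $k=o(n)$, determine the range in which this rate holds, and compute the bias. For smooth data, a weighted estimator is asymptotically normal about the true dimension at a rate arbitrarily close to $1/n$.

*AMS (2000) subject classification.* Primary 62G20, 60F05; secondary 60D05.

*Keywords and phrases.* Dimension estimation, nearest neighbors, degenerate U-statistics, central limit theorem.

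## 1 Introduction

Levina and Bickel (2005) showed how to read the dimension of a data set from its nearest neighbor distances. Let $X_1,\dots,X_n$ be i.i.d. on an $m$ dimensional manifold in $\mathbb R^d$. Let $R_j(x)$ be the distance from $x$ to its $j$-th nearest observation other than $x$, and put

$$W(x)=\frac1{k-1}\sum_{j=1}^{k-1}\log\frac{R_k(x)}{R_j(x)},\qquad \hat m_k=\frac1n\sum_{i=1}^n\frac1{W(X_i)},\qquad \tilde m_k=\Big[\frac1n\sum_{i=1}^nW(X_i)\Big]^{-1}.$$

Their estimator is $\hat m_k$. The pooled variant $\tilde m_k$ is due to MacKay and Ghahramani (2005).

A single local estimate has error of order $k^{-1/2}$. How much does averaging gain? Levina and Bickel conjectured a variance of order $1/n$. For $k\to\infty$, Theorem 4.2 of Bickel and Yan (2008) states that the error has exact order $(k/n)^{1/2}$, and they left asymptotic normality open.

We show that the scale is $(nk)^{-1/2}$ and that the limit is normal. Thus more neighbors reduce the variance of the average, although the neighborhoods overlap more. On a compact manifold this remains true as long as $k^{1+m/4}/n\to0$, which is the growth condition of Bickel and Yan. Beyond that point a second variance term appears, and we identify it as well.

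Section 2 reviews earlier work and explains the rate. Section 3 gives the assumptions. Section 4 contains the theorems and proofs.

## 2 Variance Issues in Nearest Neighbor Averages

For fixed $k$, normal approximations to $\hat m_k$ were given by Chatterjee (2008), Bickel and Yan (2008) and Yukich (2008). Penrose and Yukich (2013) proved a central limit theorem at rate $\sqrt n$ on $C^1$ manifolds, and Ong et al. (2026) use their framework for a related estimator. Sricharan, Raich and Hero (2010) let $k$ grow in a different estimator, based on partitioning the sample.

Recently, Dutta et al. (2026) computed the bias of the fixed radius version of $\hat m_k$, including the effect of curvature, and removed its leading term. For the average they prove a law of large numbers at a fixed radius. They argue heuristically that its variance is about $m^2/n$ whatever the number of neighbors.

The heuristic is natural, since there are about $n/k$ disjoint neighborhoods and each has variance of order $1/k$. It misses a cancellation. To first order, an observation at rescaled position $y$ relative to $x$ changes $mW(x)$ by $\ell(y)/k$, where

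$$\ell(y)=-(1+m\log|y|)\,\mathbf 1(|y|\le1).$$

This function integrates to zero, so the effects of one observation on the surrounding local estimates cancel. What remains is a sum over about $nk$ neighboring pairs.

Reductions of this kind are known for high order spacings on the line (Cressie, 1976; see also Mirakhmedov, 2024) and for fixed radius pair statistics under uniform sampling (Ebner, Nestmann and Schulte, 2018). By contrast, in the growing $k$ theory of entropy estimation (Berrett, Samworth and Yuan, 2019), the linear term determines the limit.

Our main difficulty is that $R_k$ is not a smooth function of the data. We expand it in the orthogonal decomposition going back to Hoeffding (1948), and control all orders at once by integrating by parts in the mass of the neighborhood. We also borrow the cone argument of Stone (1977) and the martingale method of Hall (1984).

## 3 Regularity and Tail Conditions

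Throughout, $M\subset\mathbb R^d$ is an embedded $m$ dimensional $C^2$ submanifold, not necessarily closed or bounded. The law $\mu$ of $X=X_1$ has a positive $C^1$ density $f$ with respect to volume on $M$. We write $c$ for the volume of the unit ball in $\mathbb R^m$, and $F_x(r)=P(|X-x|\le r)$.

Fix a 1-Lipschitz function $\rho:M\to(0,1]$ with the following property. For each $x$ there is a $C^2$ map $\Gamma$, from the open ball of radius $\rho(x)$ in the tangent space to the normal space, such that:

* $\Gamma(0)=0$, $D\Gamma(0)=0$ and $\|D^2\Gamma\|\le1/\rho(x)$;
* its graph, with origin at $x$, lies in $M$ and contains all points of $M$ at distance less than $\rho(x)$ from $x$;
* $|\nabla\log f|\le1/\rho(x)$ on this graph.

Such a function always exists, since admissible radii can be chosen locally bounded below. Up to constants, $\theta(x)=f(x)\rho(x)^m$ is the mass of the regular neighborhood of $x$. In particular $\theta$ is bounded. Put

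$$J_i=E\min\{1,\,k/(n\theta(X))\}^{i/m},\qquad i=1,2.$$

Fix also $t_0\in(0,1)$. Let $\Lambda(x)$ be the least $\Lambda\ge1$ such that $\log F_x(r)$ is a $\Lambda$-bi-Lipschitz function of $m\log r$ on an interval $(0,r_0]$ with $F_x(r_0)=t_0$. If there is none, put $\Lambda(x)=\infty$. Our tail condition is that, for some $\Lambda_n\ge1$ and every $L<\infty$,

$$nP\{\Lambda(X)>\Lambda_n\}\to0,\qquad k\Lambda_n^6\,P\{\theta(X)\le L(k+\log n)/n\}\to0. \tag{3.1}$$

Here are three examples.

a) *Compact manifolds without boundary.* Here $\theta$ is bounded below, and $\Lambda\le2$ for small $t_0$ by (4.5) below. So (3.1) holds for **every** $k=o(n)$.

b) *Boundaries.* Let $X=T(U)$, where $U$ lives on a bounded open convex set and its log density is $C^1$ with bounded gradient. Let $T$ be a $C^2$ embedding of a neighborhood of the closure of this set. Take $\rho$ to be a small multiple of the distance to the boundary. Then $P(\theta\le t)=O(t^{1/m})$ and $J_2=O((k/n)^{1/m})$. Polar coordinates and the interior cone property give $F_x'(r)\asymp r^{m-1}$ uniformly for small $r$, so $\Lambda$ is bounded for small $t_0$. Both (3.1) and $kJ_2\to0$ hold if $k^{m+1}=o(n)$.

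c) *The standard normal law on $\mathbb R^m$.* Take $\rho(x)=1/(1+|x|)$ and $t_0=1/4$. Then $E\theta^{-a}<\infty$ for $0<a<1$, so $J_i=O((k/n)^a)$ for $0<a<\min(1,i/m)$. Differentiation gives $|rF_x'/F_x-m|\le r(|x|+r)$. Also $F_x$ is log-concave and $F_x(|x|+C)\ge1/2$, so $F_x'/F_x\ge\log2/(|x|+C)$ wherever $F_x\le1/4$. These bounds give $\Lambda(x)\le C(1+|x|)^2$. Hence (3.1) holds with $\Lambda_n=C\log n$ if $k\le n^{1/2-\epsilon}$ for some $\epsilon>0$.

## 4 Some Results on the Global Estimate

Norms and convolutions on $\mathbb R^m$ are taken with respect to $dy/c$. Let $b$ be the indicator of the unit ball, let $\Theta$ be uniform on the unit sphere, and put $\kappa(y)=P(|y+\Theta|\le1)$. Define

$$\tilde K=\ell+\kappa-b*b,\qquad K=\tilde K-\ell*\ell,\qquad \sigma_m^2=2m^2\|K\|_2^2,\qquad \tilde\sigma_m^2=2m^2\|\tilde K\|_2^2. \tag{4.1}$$

Both variances are positive, because $\ell$ is unbounded and the other terms are bounded.

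**THEOREM 4.1.** *Let $k\to\infty$ and $k/n\to0$, and assume (3.1). There are constants $m_n=m+O(k^{-1}+J_1)$ and $\nu_n^2=O(J_2)+o(1/k)$ such that*

$$\frac{\hat m_k-m_n}{\{\sigma_m^2/(nk)+\nu_n^2/n\}^{1/2}}\Rightarrow\mathcal N(0,1). \tag{4.2}$$

*In particular, if $kJ_2\to0$, then*

$$\sqrt{nk}\,(\hat m_k-m_n)\Rightarrow\mathcal N(0,\sigma_m^2). \tag{4.3}$$

*The same holds for $\tilde m_k$, with variance $\tilde\sigma_m^2$ and its own constants $m_n,\nu_n$.*

DISCUSSION.

1. Theorem 4.2(i) of Bickel and Yan (2008) does not hold as stated. The standard normal law on the line with $k=\lfloor n^{2/5}\rfloor$ meets its hypotheses, so it asserts an error of exact order $n^{-3/10}$. By example c), the error is $O_p(n^{-2/5})$. The fault is in their covariance formula (4.12).

2. For $m=1$ we have $\kappa-b*b=(|y|-1)/2$ on $0<|y|<2$. Hence $\tilde\sigma_1^2=2(1+\frac16-\frac14)=11/6$.

3. As $m\to\infty$, both variances are asymptotic to $2m^2$. Indeed $\|\ell\|_2=1$, while $\|\kappa\|_2^2$ and $\|b*b\|_2^2$ are probabilities that a sum of three independent, nearly orthogonal, nearly unit vectors lies in the unit ball. These tend to zero, and so does $\|\ell*\ell\|_2$, by truncation and Young's inequality. The factor 2 shows that the covariance integral in (2.6) of Penrose and Yukich (2013) must be retained. The expression $m^2/(k-3)$ in their (2.14) is only the variance of one summand.

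4. We do not claim that the ranges of $k$ in examples b) and c) are best possible.

On a compact manifold we can identify the constants. Let $\mathrm{II}$ be the second fundamental form, $H$ its trace, and $\Delta$ the Laplace–Beltrami operator. Put

$$A=\frac{\Delta f}{2(m+2)f}+\frac{2|\mathrm{II}|^2-|H|^2}{8(m+2)},\qquad \beta=\frac{A}{(cf)^{2/m}},\qquad \psi=\frac1{(cf)^{2/m}}\Big[\frac{|\nabla f|^2}{m^2f^2}-\frac{\Delta f}{2mf}\Big].$$

The coefficient $A$ is known from the expansion of the mass of a small ball (Karp and Pinsky, 1989; Dutta et al., 2026).

**THEOREM 4.2.** *Let $M$ be compact without boundary and let $f$ be $C^2$. For every $k\to\infty$ with $k/n\to0$, (4.2) holds with*

$$m_n=m\,\frac{k-1}{k-2}+(B+o(1))\Big(\frac kn\Big)^{2/m},\qquad \nu_n^2=(\nu^2+o(1))\Big(\frac kn\Big)^{4/m},$$

*where*

$$B=\frac{2m}{m+2}E\beta(X),\qquad \nu^2=\Big(\frac{2m}{m+2}\Big)^2\mathrm{Var}\Big\{\Big(1-\frac2m\Big)\beta(X)+\psi(X)\Big\}.$$

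*Thus (4.3) holds if $k^{1+m/4}/n\to0$, and this condition is necessary when $\nu>0$. For $\tilde m_k$, use $\tilde\sigma_m^2$ and omit the factor $(k-1)/(k-2)$.*

DISCUSSION.

1. On a connected surface, $\psi=-\Delta\log f/(4\pi f)$. So $\nu>0$ there unless $f$ is constant.

2. The theorem bears on the choice of $k$, another question left open by Bickel and Yan. Consider $\frac{k-2}{k-1}\hat m_k$ with $m\le3$. If $k^{m+4}=o(n^{4-m})$, it satisfies (4.3) with center $m$. If $B\ne0$, its asymptotic variance plus squared bias is minimized by
$$k\sim\{m\sigma_m^2/(4B^2)\}^{m/(m+4)}\,n^{(4-m)/(m+4)}.$$
The error is then of order $n^{-4/(m+4)}$, which is smaller than $n^{-1/2}$.

3. If $m\ge4$ and $B\ne0$, the bias dominates for every $k\to\infty$.

The last obstacle can be removed by weighting, an idea used for entropy by Sricharan, Wei and Hero (2012) and Berrett, Samworth and Yuan (2019). Fix $0<\epsilon<1$ and let $k=\lfloor n^{1-\epsilon}\rfloor$. Let $\mathcal E$ be the set of fractions $j/l\le1/\epsilon$ with integers $j\ge1$ and $1\le l\le d$. Define weights $\pi_i$, $1\le i\le|\mathcal E|+1$, by

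$$\sum_i\pi_i=1,\qquad \sum_i\pi_i\frac{\Gamma(ik+e)}{\Gamma(ik)}=0\quad(e\in\mathcal E), \tag{4.4}$$

where $\Gamma$ here denotes the gamma function. Put $\check m=(\sum_i\pi_i/\tilde m_{ik})^{-1}$. This estimator uses no knowledge of $m$, $M$ or $f$.

**THEOREM 4.3.** *Let $M$ be compact without boundary, and let $M$ and $f$ be $C^\infty$. The weights exist for large $n$ and converge to limits $\pi_i^\infty$. Moreover*

$$\sqrt{nk}\,(\check m-m)\Rightarrow\mathcal N\Big(0,\;2m^2\Big\|\sum_i\frac{\pi_i^\infty}{i}\tilde K(i^{-1/m}\,\cdot\,)\Big\|_2^2\Big),$$

*and this variance is positive.*

DISCUSSION. The error has order $n^{-1+\epsilon/2}$ in every dimension, and the limit does not depend on $f$ or on the shape of $M$. Rounding any consistent estimator already recovers $m$. The limit law says how far from an integer the estimate can plausibly fall under the smooth manifold model. The weights may be large, and we make no claim about small samples.

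### Preliminaries

The letter $C$ denotes constants independent of $n,k,x,t$ and of the order $q$ introduced below. Dependence on an index is shown by a subscript. We always take $n$ large. Put

$$N=n-1,\qquad p=\frac{k-1}N,\qquad t_n=\frac{16(k+\log n)}N,\qquad I=[p(1-k^{-1/4}),\,p(1+k^{-1/4})].$$

We index balls by their mass. Let $t_x(z)=F_x(|z-x|)$ and $r_x=F_x^{-1}$, and let $B_x(t)$ be the closed Euclidean ball with center $x$ and radius $r_x(t)$. Put

$$w_x(t)=m\,\frac{d\log r_x(t)}{d\log t},\qquad e_{x,t}=\mathbf 1_{B_x(t)}-t,\qquad \varsigma=t(1-t).$$

For a given $t$, write $x\sim y$ if $B_x(t)$ meets $B_y(t)$.

**Charts.** Suppose $\delta=(t/\theta(x))^{1/m}\le\delta_0$, a small constant, and let $r=(t/(cf(x)))^{1/m}$. The *chart at $(x,t)$* labels the point $x+ry+\Gamma(ry)$ by $y\in\mathbb R^m$, divides distances by $r$, and divides masses by $t$. On $|y|\le40$ the manifold becomes the graph of a map $\bar\Gamma$ whose first two derivatives are $O(\delta)$. The measure has a Lebesgue density $\bar f$ within $O(\delta)$ of $1/c$ in $C^1$ norm.

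For a unit vector $\omega$, the distance $s$ between the points labeled $y$ and $y+u\omega$ satisfies $s^2=u^2+|\bar\Gamma(y+u\omega)-\bar\Gamma(y)|^2$. Solving for $u=u(y,s,\omega)$ gives $\partial_su=1+O(\delta)$, $s\partial_s^2u=O(\delta)$ and $\nabla_yu=O(\delta s)$. The ball of radius $s$ about $y$ has mass

$$F(y,s)=\int\!\!\int_0^{u(y,s,\omega)}\bar f(y+v\omega)v^{m-1}\,dv\,d\omega .$$

Hence $s^j\partial_s^j(F-s^m)=O(\delta s^m)$ for $j=0,1,2$, and $\nabla_yF=O(\delta s^m)$. It follows that

$$|w_x(t)-1|+t|w_x'(t)|\le C\delta, \tag{4.5}$$

and that, with $D(y,z)=(t_y(z)/t)^{1/m}$,

$$D(y,z)-|y-z|\ \text{ is $C\delta$-Lipschitz on $|y|,|z|\le10$ and vanishes for $y=z$.} \tag{4.6}$$

Let $\mathcal G=\{\theta\ge2t_n\delta_0^{-m}\}$ and $\mathcal A=\mathcal G\cup\{\Lambda\le\Lambda_n\}$. For $t\le2t_n$ we have $1/2\le w_x(t)\le2$ on $\mathcal G$, and $\Lambda_n^{-1}\le w_x(t)\le\Lambda_n$ a.e. on $\mathcal A\setminus\mathcal G$. Every compact subset of $M$ is eventually in $\mathcal G$. By (3.1), $k\Lambda_n^6\mu(\mathcal G^c)\to0$.

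**An integral representation.** Statistics indexed by $x$ are computed from $N$ independent observations. When $x=X_i$, these are the observations other than $X_i$. Let $N_x(t)$ count those in $B_x(t)$, and let $T_x$ be the $k$-th smallest of the $t_x(X_j)$.

Put $g(j)=j\mathbf 1(j<k)/(k-1)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $x\in\mathcal A$ define

$$V_x=\int_0^1g(N_x(t))\,w_x(t)\chi(t/t_n)\,\frac{dt}t,\qquad v_x=EV_x. \tag{4.7}$$

Since $w_x\,dt/t=m\,dr/r$, we have $V_x=mW(x)$ when $T_x\le t_n$. By Chernoff's bound,

$$P(T_x>t_n)\le n^{-2}e^{-2k}. \tag{4.8}$$

Let $\phi(v)$ be either $1/v$ or $v$, and put

$$\xi_x=\{\phi(V_x)-1\}\mathbf 1(x\in\mathcal A,\ T_x\le t_n),\qquad S=\sum_i\xi_{X_i}.$$

With probability tending to one, $\hat m_k=m(1+S/n)$ in the first case and $\tilde m_k=m/(1+S/n)$ in the second. Accordingly, let $K_\phi=\phi'(1)\tilde K+\frac12\phi''(1)\,\ell*\ell$, which equals $-K$ or $\tilde K$.

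**The orthogonal expansion.** A function of $N$ indicators is a multilinear polynomial in them. Expanding it about $(t,\dots,t)$ gives

$$g(N_x(t))=\sum_{q=0}^Ng_q(t)\sum_{|\mathbf j|=q}e_{x,t}^{\otimes q}(X_{\mathbf j}),\qquad (n-q)g_q=g_{q-1}', \tag{4.9}$$

where $\mathbf j$ runs over sets of indices. The terms are orthogonal. The $q$-th has variance $\gamma_q(t)^2=\binom Nqg_q(t)^2\varsigma^q$ for $q\ge1$. Put $\eta_Q^2=\sum_{q\ge Q}\gamma_q^2$.

Let $Z_t$ be Binomial$(N,t)$, and let $\tau$ be Beta$(k-1,n-k)$, so that $E\tau=p$ and $P(\tau\in I)\to1$. Then $g_0(t)=Eg(Z_t)=(t/p)P(\tau>t)$. Differentiating, we obtain for integrable $G$

$$\int_0^1g_1G\,dt=\frac1{k-1}E\Big[\int_0^\tau G\,dt-\tau G(\tau)\Big]. \tag{4.10}$$

The size-biased law of $\tau$ is that of the $k$-th smallest of $N$ uniforms. So $p^{-1}E[\tau;\tau>t_n]\le n^{-2}$, as in (4.8). Using also (4.5),

$$v_x=\frac1pE\int_0^\tau w_x(t)\chi(t/t_n)\,dt,\qquad |v_x-1|\le C(p/\theta(x))^{1/m}\quad(x\in\mathcal G). \tag{4.11}$$

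We write $\Pi$ for the operator that centers a function in each of its variables under $\mu$. A statistic is called *negligible* if its variance is $o(n/k)$.

### Proof of Theorem 4.1

The main step is the following approximation.

**PROPOSITION 4.1.** *There are a function $h^*$ with $|h^*|\le C$ and a symmetric function $u^*$ such that, with $h=\Pi h^*$ and $u=\Pi u^*$,*

$$S-\sum_ih(X_i)-\sum_{i<j}u(X_i,X_j)$$

*is negligible, and*

$$\sup_x\int|ku^*(x,z)|^j\,d\mu(z)\le C_jp\qquad(j\ge1). \tag{4.12}$$

*For each fixed $x$, the function $ku^*(x,\cdot)$, read in the chart at $(x,p)$, is eventually supported in $|y|\le10$ and converges in $L^2$ to $2K_\phi$.*

We prove this through seven lemmas.

**LEMMA 4.1.** *Let $x\in\mathcal G$, $z\in M$ and $0\le s<t\le2t_n$.*

*(i) The union of the balls $B_y(t)$ with $y\in\mathcal G$ and $y\sim x$ has mass at most $Ct$.*

*(ii) $\mu\{y\in\mathcal G:s<t_y(z)\le t\}\le C(t-s)$.*

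*(iii) For $j\ge0$, $\ \int_{y\in\mathcal G,\,y\sim x}|\langle e_{x,t},e_{y,t}\rangle|^j\,d\mu(y)\le Ct\varsigma^j/(j+1)$.*

PROOF. Suppose $y\in\mathcal G$ and $y\sim x$. Apply (4.6) at the center of the larger ball. The two radii then have ratio $1+O(\delta_0)$, so $|y|\le3$ in the chart at $(x,t)$. This proves (i).

For (ii), take the chart at any point of the set in question. By (4.6), $D(\cdot,z)$ increases at rate $1+O(\delta_0)$ along each ray from $z$. Integration in polar coordinates gives the bound.

For (iii), use the chart at $(x,t)$. If $z$ makes an angle of at most $\pi/3$ with $-y$, then $|z-y|\ge|z|+|y|/2$, and hence $D(y,z)\ge D(0,z)+|y|/4$. Those $z$ which also satisfy $1-|y|/4<D(0,z)\le1$ lie in $B_x(t)\setminus B_y(t)$, and they have mass at least $t|y|/C$. Now

$$-t^2\le\langle e_{x,t},e_{y,t}\rangle=\varsigma-\mu(B_x(t)\setminus B_y(t)).$$

So the inner product has modulus at most $\varsigma e^{-|y|/C}$. Integrate its $j$-th power over $|y|\le3$. □

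The next lemma makes the heuristic of Section 2 rigorous as an upper bound. It is sufficient for remainder terms.

**LEMMA 4.2.** *Let $\zeta_x$ be a symmetric function of $N$ observations, equal to zero for $x\notin\mathcal A$. Suppose that $\zeta_x$ is determined by the observations in $B_x(2t_n)$, and that $\zeta_x\mathbf 1(T_x\le t)$ is determined by those in $B_x(t)$ for $p\le t\le2t_n$. If $\|\zeta_x\|_8\le\epsilon_x$, then*

$$\mathrm{Var}\sum_i\zeta_{X_i}\le Cnk\,\bar\epsilon,\qquad \bar\epsilon=\sup_x\epsilon_x\int\epsilon_x\,d\mu(x).$$

PROOF. We first show that $\mathcal Y=\{y\in\mathcal A:y\sim x,\ r_y(t)\ge r_x(t)\}$ has mass at most $Ct$. Put $r=r_x(t)$. Cover the ball of radius $2r$ about $x$ by $C$ sets of diameter at most $r$. Any such set that contains some $y\in\mathcal Y$ lies in $B_y(t)$.

Cover the rest of $\mathbb R^d$ by $C$ cones with apex $x$, within each of which unit vectors differ by at most $1/2$. If $y\in\mathcal Y$ and $y'$ lie in one cone and $2r\le|y'-x|\le|y-x|$, then $|y-y'|\le|y-x|-r\le r_y(t)$. Letting $|y-x|$ approach its supremum shows that each cone contributes at most $t$.

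Now suppose that $\zeta_x$ is determined by the observations in $B_x(t)$ for one $t\in[p,2t_n]$, and assume only $\|\zeta_x\|_4\le\epsilon_x$. Write $\zeta_i=\zeta_{X_i}$. Let $E_i$ integrate out $X_i$, and put $D_i=1-E_i$.

For disjoint balls, $\zeta_x$ and $\zeta_y$ are independent given the two counts, and each conditional mean depends only on its own count. Expanding these means as in (4.9) gives $|\mathrm{Cov}(\zeta_x,\zeta_y)|\le\epsilon_x\epsilon_y\,t/(1-t)$. For intersecting balls, use the Cauchy–Schwarz inequality and the bound on $\mu(\mathcal Y)$. Together these give $\mathrm{Var}\int\zeta_x\,d\mu(x)\le Ct\bar\epsilon$, so $\mathrm{Var}\sum_iE_i\zeta_i\le Cn^2t\bar\epsilon$.

The $D_i$ are commuting orthogonal projections, so

$$E[D_1\zeta_1\,D_2\zeta_2]=E[D_2\zeta_1\,D_1\zeta_2]\le E(D_2\zeta_1)^2.$$

Resampling $X_2$ changes $\zeta_1$ only if the old or the new point is in $B_{X_1}(t)$. Therefore

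$$E(D_2\zeta_1)^2\le2N^{-1}E[\zeta_1^2N_{X_1}(t)]+2tE\zeta_1^2\le Ct\bar\epsilon .$$

We conclude that $\mathrm{Var}\sum_i\zeta_i\le Cn^2t\bar\epsilon$.

In general, split $\zeta_x$ according to the position of $T_x$ among the points $2p,4p,\dots$ below $2t_n$. The $l$-th piece is determined by a ball of mass $\min(2^lp,2t_n)$. By Hölder's inequality and Chernoff's bound, its $L^4$ norm is at most $C\epsilon_xe^{-2^l/C}$. Summing the standard deviations finishes the proof. □

**LEMMA 4.3.** *(i) For $j\ge2$, $\int_0^1\|g(Z_t)-g_0(t)\|_j\,dt/t\le C_jk^{-1/2}$. The part over $t>2p$ is $o(k^{-1/2})$.*

*(ii) $\int_{I^c}\eta_2\,dt/t=o(k^{-1/2})$, and $\eta_1\to0$ at the endpoints of $I$.*

*(iii) $\lim_{Q\to\infty}\limsup_n\sqrt k\int_0^1\eta_Q\,dt/t=0$.*

PROOF. Write $t=p(1+s)$. Compare $g(Z_t)$ with $Z_t/(k-1)$ if $s\le0$, and with 0 if $s>0$. By Chernoff's bound and the Cauchy–Schwarz inequality, the difference has $L^j$ norm at most

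$$C_j\{(1+s)e^{-s}\}^{(k-1)/(2j)}. \tag{4.13}$$

The integral of (4.13) against $ds/(1+s)$ is $O(k^{-1/2})$. The part over $|s|>Lk^{-1/2}$, multiplied by $\sqrt k$, tends to zero as $L\to\infty$, uniformly in large $k$. By Rosenthal's inequality, $\|Z_t-Nt\|_j\le C_j\{(Nt)^{1/2}+(Nt)^{1/j}\}$. These facts give (i). They also give (ii), because $\eta_Q(t)$ is the $L^2$ distance from $g(Z_t)$ to the polynomials in $Z_t$ of degree less than $Q$.

For (iii) it remains to consider $s=v/\sqrt k$ with $|v|\le L$. Here $(Z_t-Nt)/\sqrt k$ converges with all moments to a standard normal $Z$, and $g(Z_t)$ converges jointly to $\mathbf 1(Z<-v)$. So $\limsup_n\eta_Q(t)$ is at most the Gaussian $L^2$ distance from this indicator to the polynomials of degree less than $Q$. That distance tends to zero as $Q\to\infty$. Since $\eta_Q\le1$, we may integrate over $v$. □

We now expand one local estimate. Put

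$$\ell_x(z)=-\frac{1+\log(t_x(z)/p)}{k-1}\mathbf 1(t_x(z)\le p),\qquad L_x=\sum_j\ell_x(X_j),\qquad Q_x=\sum_{j\ne l}\ell_x(X_j)\ell_x(X_l).$$

Note that $\int\ell_x\,d\mu=0$. For $x\in\mathcal A$, define $\zeta_x$ by

$$\xi_x=\phi(v_x)-1+\mathbf 1_{\mathcal G}(x)\big[\phi'(v_x)(V_x-v_x)+\tfrac12\phi''(1)(Q_x+k^{-1})\big]+\zeta_x. \tag{4.14}$$

**LEMMA 4.4.** *For each $j\ge2$, the quantities $\sqrt k\,\|V_x-v_x-L_x\|_j$ and $k\|\zeta_x\|_8$ are uniformly bounded on $\mathcal G$ and tend to zero for each fixed $x$. On $\mathcal A\setminus\mathcal G$ we have $\|\zeta_x\|_8\le C\Lambda_n^3k^{-1/2}$.*

PROOF. Couple the $t_x(X_j)$ with independent uniforms, so that they agree whenever either is at most $2t_n$. Let $V^0$ be the integral (4.7) formed from these uniforms, with $w_x\chi$ replaced by 1. Then $(k-1)V^0$ is Gamma$(k-1,1)$ and is independent of the $k$-th smallest uniform. In particular, each negative moment of $V^0$ is bounded for large $k$. When $T_x\le t_n$, the ratio $V_x/V^0$ lies between the infimum and supremum of $w_x$ on $(0,T_x]$.

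Both $V^0$ and $L_x$ have variance $1/(k-1)$. The integral of $\ell_x$ over $B_x(t)$ is $t\log_+(p/t)/(k-1)$. By (4.9) and (4.10), their covariance is therefore $E\min(1,\tau/p)/(k-1)$. Hence

$$\|V^0-1-L_x\|_2^2=\frac2{k-1}E(1-\tau/p)_+=o(1/k).$$

All higher norms of $V^0-1$ and $L_x$ are $O(k^{-1/2})$ by Rosenthal's inequality. By interpolation, the difference is $o(k^{-1/2})$ in every $L^j$.

By Minkowski's inequality, Lemma 4.3(i) and (4.5), $\sqrt k\,\|(V_x-v_x)-(V^0-1)\|_j$ is bounded on $\mathcal G$ and tends to zero for fixed $x$. This proves the first assertion.

For $x\in\mathcal G$ and $T_x\le t_n$, we have $\zeta_x=0$ if $\phi(v)=v$. If $\phi(v)=1/v$, then

$$\zeta_x=\Big[\frac{(V_x-v_x)^2}{v_x^2V_x}-L_x^2\Big]+\Big[\sum_j\ell_x(X_j)^2-\frac1k\Big].$$

The first bracket has the required size by the first assertion, (4.11), and $V_x\ge V^0/2$. The second is $o(1/k)$ in $L^8$ by Rosenthal's inequality. By (4.8), the event $T_x>t_n$ contributes $o(1/k)$.

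On $\mathcal A\setminus\mathcal G$, use $\|V_x-v_x\|_{16}\le C\Lambda_nk^{-1/2}$ and $1/(2\Lambda_n)\le v_x\le\Lambda_n$, together with $V_x\ge V^0/\Lambda_n$ when $T_x\le t_n$. □

Apply Lemma 4.2 separately on $\mathcal G$ and on $\mathcal A\setminus\mathcal G$. By dominated convergence and (3.1), $\sum_i\zeta_{X_i}$ is negligible. So are the sum of $\phi(v_{X_i})-1$ over $X_i\in\mathcal A\setminus\mathcal G$ and the sum of $k^{-1}\mathbf 1_{\mathcal G}(X_i)$. Furthermore,

$$\sum_i\mathbf 1_{\mathcal G}(X_i)Q_{X_i}-2(n-2)\sum_{i<j}\int_{\mathcal G}\ell_x(X_i)\ell_x(X_j)\,d\mu(x) \tag{4.15}$$

is a degenerate U-statistic of order three. Its variance is at most $3n\sup_xEQ_x^2=O(n/k^2)$, so it too is negligible.

It remains to analyze $Y=\sum_i\mathbf 1_{\mathcal G}(X_i)\phi'(v_{X_i})(V_{X_i}-v_{X_i})$. Put

$$a_x(t)=\mathbf 1_{\mathcal G}(x)\phi'(v_x)w_x(t)\chi(t/t_n),$$

so that $|a_x|+t|a_x'|\le C$. Define

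$$\Psi_q(t;z_1,\dots,z_q)=\int a_x(t)\mathbf 1\{\max_it_x(z_i)\le t\}\,d\mu(x),\qquad \Phi_q(t)=\frac{\Pi\Psi_q(t)}t=\frac1t\int a_x(t)e_{x,t}^{\otimes q}\,d\mu(x),$$

$$H_q(t)=\sum_i\sum_{|\mathbf j|=q,\ i\notin\mathbf j}\big\{a_{X_i}(t)e_{X_i,t}^{\otimes q}(X_{\mathbf j})-t\Phi_q(t;X_{\mathbf j})\big\}.$$

By (4.9), $Y=\sum_{q=1}^N(Y_q+Y_q^*)$, where

$$Y_q=(n-q)\sum_{|\mathbf j|=q}\int g_q(t)\Phi_q(t;X_{\mathbf j})\,dt,\qquad Y_q^*=\int g_q(t)H_q(t)\,\frac{dt}t.$$

These are degenerate U-statistics of orders $q$ and $q+1$ respectively. Primes on $\Psi_q$ and $\Phi_q$ denote derivatives in $t$.

**LEMMA 4.5.** *The function $\Psi_q$ is Lipschitz in $t$, with $|\Psi_q|/t+|\Psi_q'|\le Cq$. For $t\le2p$ it vanishes unless all the $z_i$ lie in a set of mass at most $Cp$ determined by $z_1$.*

*Fix $q$ and $z_1$, and let the $z_i$ have labels $y_1=0,y_2,\dots,y_q$ in the chart at $(z_1,p)$. For almost all such labels, uniformly over almost every $t\in I$,*

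$$\frac{\Psi_q}t\to\phi'(1)\int\prod_ib(y-y_i)\frac{dy}c,\qquad \Psi_q'\to\phi'(1)\sum_iP\big(|y_i+\Theta-y_j|<1\text{ for all }j\ne i\big).$$

PROOF. The bounds and the statement about support follow from Lemma 4.1(i) and (ii). For fixed $z_1$ and large $n$, all relevant points lie in $|y|\le10$. There we have $\delta\to0$, $a_x(t)\to\phi'(1)$ and $ta_x'(t)\to0$, uniformly for $t\le2p$. The first limit follows from (4.6).

For the second, take $s<t$ in $I$ and $\epsilon>0$. Consider the sets

$$\mathcal S_i^\pm=\{y:s<t_y(z_i)\le t,\ |y-y_j|<1\pm\epsilon\text{ for all }j\ne i\}.$$

For large $n$, the set $\{s<\max_it_y(z_i)\le t\}$ contains the disjoint union of the $\mathcal S_i^-$ and is contained in the union of the $\mathcal S_i^+$. By (4.6), in polar coordinates about $y_i$ the shell $\{s<t_y(z_i)\le t\}$ has radius $1+o(1)$ and mass $(t-s)(1+o(1))$, spread asymptotically uniformly over directions.

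Divide by $t-s$, let $n\to\infty$, and then let $\epsilon\to0$. The upper and lower bounds agree, because $P(|y_i+\Theta-y_j|=1)=0$ for almost all labels. □

The following bounds are uniform in $q$. This is what allows us to sum over all orders.

**LEMMA 4.6.** *For $2\le q\le N$ and almost every $t$, with norms in $L^2(\mu^q)$,*

$$\|\Phi_q(t)\|^2\le C\varsigma^{q-1},\qquad \|\Phi_q'(t)\|^2\le Cq\,\varsigma^{q-1}t^{-2},\qquad EH_q(t)^2\le Cn\binom Nq\varsigma^q.$$

PROOF. We may assume $t<2t_n\le1/4$, so that $t^2\le\varsigma/3$. All double integrals below are over $\mathcal G^2$ with respect to $\mu^2$. Put $P_{xy}=\langle e_{x,t},e_{y,t}\rangle$, which equals $-t^2$ unless $x\sim y$. By Lemma 4.1(iii), $\iint|P_{xy}|^q\le Ct\varsigma^q$. This gives the first bound. It also bounds the part of $\Phi_q'$ that comes from differentiating $a_x(t)/t$.

For the other part, let $d_x=e_{x,t+s}-e_{x,t}$ with $s>0$ small. The inner product of $e_{x,t+s}^{\otimes q}-e_{x,t}^{\otimes q}$ with the corresponding function at $y$ is a mixed second difference of a $q$-th power. Its modulus is at most

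$$q(|P_{xy}|+3s)^{q-1}|\langle d_x,d_y\rangle|+q^2(|P_{xy}|+3s)^{q-2}|\langle d_x,e_{y,t}\rangle\langle e_{x,t},d_y\rangle|.$$

By Fubini's theorem and Lemma 4.1(ii),

$$\iint|\langle d_x,d_y\rangle|\le s^2+\int\mu\{x\in\mathcal G:t<t_x(z)\le t+s\}^2\,d\mu(z)\le Cs^2.$$

Each of the other two inner products has modulus at most $s$. If $x\not\sim y$, each equals $-st$ for small $s$.

Now integrate, divide by $s^2$, and let $s\to0$. By Lemma 4.1(iii), the upper limit is at most

$$Cq\varsigma^{q-1}+Cq^2\,\frac{t\varsigma^{q-2}}{q-1}+q^2t^{2q-2}\le Cq\varsigma^{q-1}.$$

Since $|a_x(t)/t|\le C/t$, the second bound follows.

Finally, $H_q$ has $n\binom Nq$ summands, each with second moment at most $C\varsigma^q$. Each is orthogonal to all but $q$ of the others, namely those involving the same $q+1$ observations. The inner product of two such summands is

$$\iint a_x(t)a_y(t)\,e_{x,t}(y)\,e_{y,t}(x)\,P_{xy}^{q-1}.$$

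The subtracted terms $t\Phi_q$ drop out here, since each omits a variable in which the other summand is centered. By Lemma 4.1(iii), the modulus of this integral is at most $Ct\varsigma^{q-1}/q+Ct^{2q}\le C\varsigma^q/q$. □

**LEMMA 4.7.** *The statistic $Y-Y_1-Y_1^*-Y_2$ is negligible.*

PROOF. For $q\ge2$, $\Phi_q$ tends to zero at 0 and vanishes beyond $2t_n$. By (4.9) and integration by parts,

$$Y_q=-\sum_{|\mathbf j|=q}\int g_{q-1}(t)\Phi_q'(t;X_{\mathbf j})\,dt. \tag{4.16}$$

Since $q\binom nq=n\binom N{q-1}$, Lemma 4.6 gives

$$\binom nqg_{q-1}^2\|\Phi_q'\|^2\le Cn\gamma_{q-1}^2t^{-2},\qquad g_q^2\,EH_q^2\le Cn\gamma_q^2. \tag{4.17}$$

Use orthogonality at each $t$, and then Minkowski's inequality. For $Q\ge2$ this yields

$$\Big\|\sum_{q>Q}Y_q\Big\|_2+\Big\|\sum_{q\ge Q}Y_q^*\Big\|_2\le C\sqrt n\int\eta_Q\,\frac{dt}t.$$

By Lemma 4.3(iii), it now suffices to treat each fixed $q$.

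For $q\ge2$, the $q$-th orthogonal component of $V_x$ is also that of $V_x-v_x-L_x$. So by Lemma 4.4,

$$\|Y_q^*\|_2^2\le C(q+1)n\int_{\mathcal G}\|V_x-v_x-L_x\|_2^2\,d\mu(x)=o(n/k).$$

Now let $q\ge3$. The part of (4.16) over $I^c$ is negligible by (4.17) and Lemma 4.3(ii). Let $\Xi$ be the average of $\Phi_q'$ over $I$, so that $\|\Xi\|=O(p^{(q-3)/2})$. We have $\Phi_q'=t^{-1}\Pi(\Psi_q'-\Psi_q/t)$. Lemma 4.5 and dominated convergence, first in the labels and then in $z_1$, therefore give

$$\operatorname*{ess\,sup}_{t\in I}\|\Phi_q'(t)-\Xi\|=o(p^{(q-3)/2}).$$

Replacing $\Phi_q'$ by $\Xi$ on $I$ thus costs $o(\sqrt n)\int\eta_1\,dt/t=o(\sqrt{n/k})$ in $L^2$.

By (4.9), $\int_Ig_{q-1}\,dt$ is the increment of $g_{q-2}/(n-q+1)$ over $I$. On $I$ we have $|g_{q-2}|\le C_qk^{-(q-2)/2}\eta_1$, and $\eta_1\to0$ at the endpoints. The remaining term therefore has norm

$$o\big(n^{q/2}\,p^{(q-3)/2}\,n^{-1}k^{-(q-2)/2}\big)=o(\sqrt{n/k}).\qquad\square$$

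PROOF OF PROPOSITION 4.1. By (4.10), the first term of (4.14) and $Y_1$ together give the linear part, with

$$h^*(z)=\mathbf 1_{\mathcal G}(z)\{\phi(v_z)-1\}+\frac1pE\Big[\int_0^\tau\Psi_1(t;z)\frac{dt}t-\Psi_1(\tau;z)\Big]. \tag{4.18}$$

This is bounded, by Lemma 4.5. For the quadratic part, put

$$\lambda_t(x,z)=\Big\{\int_{t_x(z)}^ta_x(s)\frac{ds}s-a_x(t)\Big\}\mathbf 1(t_x(z)\le t),$$

$$U_t(x,z)=\lambda_t(x,z)+\lambda_t(z,x)+\Psi_2'(t;x,z)-2\Psi_2(t;x,z)/t.$$

By (4.10) and (4.16), $Y_1^*+Y_2$ has kernel $(k-1)^{-1}\Pi EU_\tau$. Lemma 4.1 and the bounds of Lemma 4.5 give $\int|U_t(x,z)|^j\,d\mu(z)\le C_jt$ for all $x$. Since $E[\sqrt\tau;\tau\notin I]=o(\sqrt p)$, we may restrict to $\tau\in I$ with negligible error. Including the contribution from (4.15), we take

$$u^*(x,z)=\frac{E[U_\tau(x,z);\tau\in I]}{k-1}+\phi''(1)(n-2)\int_{\mathcal G}\ell_y(x)\ell_y(z)\,d\mu(y).$$

The last term is $O(1/k)$, by the Cauchy–Schwarz inequality and Lemma 4.1(ii). For each $x$ it is supported on a set of mass at most $Cp$. This proves (4.12).

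In the chart at a fixed $x$, (4.6) and Lemma 4.5 give the statement about support. They also give $U_t\to2\phi'(1)(\ell+\kappa-b*b)$ almost everywhere, uniformly over almost every $t\in I$. The last term of $ku^*$ tends to $\phi''(1)\,\ell*\ell$ by dominated convergence. So $ku^*\to2K_\phi$ almost everywhere, and (4.12) with $j=4$ upgrades this to convergence in $L^2$. □

We can now finish the proof of the theorem. By (4.12), $u-u^*=O(p/k)$ uniformly, so $u$ also satisfies (4.12). Dominated convergence gives $\|u\|^2\sim4p\|K_\phi\|_2^2/k^2$. The approximating statistic thus has variance

$$s_n^2=n\|h\|^2+\binom n2\|u\|^2\sim n\|h\|^2+\frac{2n}k\|K_\phi\|_2^2\to\infty.$$

It is the sum of the martingale differences $M_j=h(X_j)+\sum_{i<j}u(X_i,X_j)$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $s_n^{-1}\sum_jM_j\Rightarrow\mathcal N(0,1)$ under two conditions: $\sum_jEM_j^4=o(s_n^4)$, and the sum of the conditional variances is $s_n^2(1+o_p(1))$.

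For the first, Rosenthal's inequality, applied conditionally on $X_j$, gives

$$\sum_jEM_j^4\le Cn(\|h\|^2+k^{-2})\le Cs_n^2.$$

For the second, let $\mathcal U$ be the integral operator with kernel $u$, and let $u_2$ be the kernel of $\mathcal U^2$. By (4.12) with $j=1$, the operator norm of $\mathcal U$ is at most $C/n$. The sum of the conditional variances is

$$n\|h\|^2+\sum_i(n-i)\{2\,\mathcal Uh(X_i)+u_2(X_i,X_i)\}+2\sum_{i<l}(n-l)u_2(X_i,X_l).$$

Its mean is $s_n^2$, and its variance is at most $C(n\|h\|^2+n/k^2+n^2\|u\|^2)\le Cs_n^2$. Hence both conditions hold, and $(S-ES)/s_n\Rightarrow\mathcal N(0,1)$.

By (4.11), (4.14) and Lemma 4.4, $ES/n=O(k^{-1}+J_1)\to0$. So (4.2) holds with $m_n=m(1+ES/n)$ and $\nu_n=m\|h\|$. For $\tilde m_k$, take $m_n=m/(1+ES/n)$ and use the delta method.

It remains to bound $\|h\|$. Suppose $\theta(z)\ge Lt_n$ for a large constant $L$. Since $\rho$ is Lipschitz, the region $|y|\le10$ of the chart at $(z,2t_n)$ lies in $\mathcal G$, and $\theta\asymp\theta(z)$ there. By (4.5), (4.6) and (4.11),

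$$\Psi_1(t;z)=t\chi(t/t_n)\big[\phi'(1)+O\big(\{(t+p)/\theta(z)\}^{1/m}\big)\big].$$

A multiple of $t$ contributes nothing to the expectation in (4.18), and the cutoff contributes $O(n^{-2})$. Hence $|h^*(z)|\le C(p/\theta(z))^{1/m}$. The remaining $z$ have mass $o(1/k)$ by (3.1). Therefore $\|h\|^2=O(J_2)+o(1/k)$. □

### Proof of Theorem 4.2

Here $\mathcal G=M$ for large $n$, and all error terms are uniform by compactness. Put $\alpha=2/m$.

About a point $z$, use as coordinates the Euclidean distance $R$ and the tangent direction $\omega$. The projection on the tangent space has length $R\{1-|\mathrm{II}(\omega,\omega)|^2R^2/8+o(R^2)\}$, and this expansion may be differentiated once. The volume element is therefore

$$R^{m-1}\{1+GR^2+o(R^2)\}\,dR\,d\omega,\qquad G=\tfrac12|\mathrm{II}(\omega,\cdot)|^2-\tfrac{m+2}8|\mathrm{II}(\omega,\omega)|^2.$$

The density is $f(z)\{1+f_1R+f_2R^2+o(R^2)\}$. The averages of $f_1$, $f_1^2$, $f_2$ and $G$ over $\omega$ are, in that order,

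$$0,\qquad \frac{|\nabla f|^2}{mf^2},\qquad \frac{\Delta f}{2mf},\qquad \frac{2|\mathrm{II}|^2-|H|^2}{8m}.$$

Thus $F_z(r)=cf(z)r^m\{1+A(z)r^2+o(r^2)\}$, with the corresponding expansion for $F_z'$. Using (4.11), we get

$$w_z(t)=1-\alpha\beta(z)t^\alpha+o(t^\alpha),\qquad v_z=1-\frac2{m+2}\beta(z)p^\alpha+o(p^\alpha). \tag{4.19}$$

Recall $V^0$ from the proof of Lemma 4.4. When $T_z\le t_n$, we have $|V_z-V^0|\le CT_z^\alpha V^0$. On this event, therefore, $\phi(V_z)-\phi(V^0)=\phi'(1)(V_z-V^0)+o(p^\alpha)$ in $L^1$. The complementary event is independent of $V^0$, and $V_z\le2V^0$, so it contributes $O(n^{-2})=o(p^\alpha)$. Hence

$$E\xi_z=E\phi(V^0)-1+\phi'(1)(v_z-1)+o(p^\alpha).$$

Since $EV^0=1$ and $E(1/V^0)=(k-1)/(k-2)$, this gives the formulas for $m_n$.

For $\nu_n$ we need the mass of $\{x:t_x(z)\le t\}$. By (4.6) this set is star-shaped about $z$. Put $r=r_z(t)$. On the boundary of the set, $F_x(R)=F_z(r)$. Since $A$ is continuous, this means

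$$R^m(1+f_1R+f_2R^2)=r^m\{1+o(r^2)\},$$

and in particular $R=r\{1-f_1r/m+O(r^2)\}$. In units of $f(z)r^m/m$, the masses along the ray up to $R$ and up to $r$ are, to within $o(r^2)$,

$$1-\frac{f_1r}{m+1}+\Big(\frac{f_1^2}m+\frac{mG-2f_2}{m+2}\Big)r^2\qquad\text{and}\qquad 1+\frac{mf_1r}{m+1}+\frac{m(G+f_2)}{m+2}r^2.$$

Their difference is $-f_1r+(f_1^2/m-f_2)r^2$. Averaging over $\omega$ gives

$$\mu\{x:t_x(z)\le t\}=t\{1+\psi(z)t^\alpha+o(t^\alpha)\}.$$

By (4.19) and the continuity of $\beta$,

$$\Psi_1(t;z)=\phi'(v_z)\,t\chi(t/t_n)\big\{1+(\psi-\alpha\beta)(z)t^\alpha+o(t^\alpha+p^\alpha)\big\}.$$

Substitution in (4.18) yields

$$h^*=-\frac{2\phi'(1)}{m+2}\{(1-\alpha)\beta+\psi\}\,p^\alpha+o(p^\alpha).$$

This is the formula for $\nu_n$. The assertion about (4.3) follows because $k(k/n)^{4/m}\to0$ if and only if $k^{1+m/4}/n\to0$. □

### Proof of Theorem 4.3

Divide the equation for $e$ in (4.4) by $k^e$. The matrix of the system then converges to the generalized Vandermonde matrix $(i^e)$, $e\in\mathcal E\cup\{0\}$, which is invertible. So the weights exist and converge.

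Take $\phi(v)=v$, and apply Proposition 4.1 with $ik$ in place of $k$. We mark the resulting objects by a superscript $(i)$. With probability tending to one,

$$m/\check m=1+n^{-1}\sum_i\pi_iS^{(i)}.$$

In polar graph coordinates about $z$, both $F_z(r)^{1/m}$ and $t_x(z)^{1/m}$ are smooth up to radius zero, with positive radial derivative there. By the inverse function theorem, $w_z(t)$ and $\Psi_1(t;z)/t$ are smooth functions of $(z,t^{1/m})$, apart from the cutoff. Each is therefore 1 plus a linear combination of the powers $t^e$, $e\in\mathcal E$, plus $O(t^{1/\epsilon})$. The coefficients do not depend on $i$.

In (4.11) and (4.18), the power $t^e$ contributes a multiple, independent of $i$, of the $e$-th moment of a Beta$(ik,n-ik)$ variable. This moment is

$$\frac{\Gamma(ik+e)\Gamma(n)}{\Gamma(ik)\Gamma(n+e)}.$$

By (4.4) all these contributions cancel. The remainders are $O(p^{1/\epsilon})=O(1/n)$, the cutoffs contribute $O(n^{-2})$, and $E\xi_z=v_z-1+O(n^{-2})$. Hence $\sum_i\pi_iES^{(i)}=O(1)$ and $\sum_i\pi_ih^{(i)}=O(1/n)$. Neither matters on the scale $\sqrt{n/k}$.

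What remains is the degenerate U-statistic with kernel $\sum_i\pi_iu^{(i)}$. The charts for $ik$ and for $k$ differ by a dilation tending to $i^{1/m}$. So this kernel has the properties in Proposition 4.1, with a larger support radius and with $K_\phi$ replaced by $\sum_i\pi_i^\infty i^{-1}\tilde K(i^{-1/m}\,\cdot\,)$.

We check that this function is not zero. The function $\tilde K$ vanishes for $|y|>2$. For $\sqrt2<|y|<2$, the probability $P(|y+s\Theta|\le1)$ is nondecreasing in $s\in[0,1]$, is zero for small $s$, and equals $\kappa(y)>0$ at $s=1$. Since $b*b(y)$ is an average of these probabilities, $\tilde K(y)>0$ there. So the term with the largest $i$ for which $\pi_i^\infty\ne0$ cannot be canceled near the edge of its support.

The martingale argument of Theorem 4.1 and the delta method complete the proof. □
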